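\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\R{\mathbb R}
\newcommand\ep\varepsilon
\newcommand\ph\varphi
\newcommand\la\lambda
\newcommand\si\sigma
\newcommand\al\alpha
\newcommand\om\omega

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Loss of sparsity at nondegenerate zeros]
{A note on the loss of structured sparsity at nondegenerate zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let finitely many variables be grouped into blocks with the running intersection property, and let each block carry polynomial inequalities that generate an archimedean quadratic module. A sparse polynomial that is strictly positive on the solution set has a sums of squares certificate with one block per term. We ask what remains of this for nonnegative polynomials with finitely many zeros. For every $n\ge4$, we construct a sparse sum of squares of degree six in $n$ variables, with blocks of size three, that is not a sum of polynomials in $n-1$ variables each which are nonnegative on $[-2,2]^n$. It has $2^{n-2}$ real zeros, all with positive definite Hessian. After adding $\ep>0$ such a decomposition exists, but its least degree has order $\ep^{-1/2}$. Conversely, $t$ blocks per term suffice whenever there are fewer than $2^{t+1}$ zeros and all are critical points with positive definite Hessian. If the zeros only satisfy the strong second order optimality condition, the same holds with $2^t$ in place of $2^{t+1}$. Both thresholds are sharp for every $t\ge1$.
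\end{abstract}

\maketitle

\section{Introduction}

For $I\subseteq\{1,\dots,n\}$, write $\R[X_I]$ for the ring of real polynomials in the variables $X_i$, $i\in I$. We fix non-empty \emph{blocks} $I_1,\dots,I_r$ that cover $\{1,\dots,n\}$ and have the \emph{running intersection property}: every $j\ge2$ admits an index $\pi(j)<j$ with
\begin{equation}\tag{RIP}\label{rip}
J_j:=I_j\cap(I_1\cup\dots\cup I_{j-1})\subseteq I_{\pi(j)}.
\end{equation}
The elements of $\R[X_{I_1}]+\dots+\R[X_{I_r}]$ are called \emph{sparse}. Each block comes with a finite set $G_j\subseteq\R[X_{I_j}]$ of constraints. We let $G$ be the disjoint union of the $G_j$ and put
$$S:=\{x\in\R^n\mid g(x)\ge0\text{ for all }g\in G\}.$$
For $A\subseteq\{1,\dots,r\}$, let $I_A:=\bigcup_{j\in A}I_j$. The \emph{quadratic module} $M_A$ consists of the polynomials $\si+\sum_{j\in A}\sum_{g\in G_j}\si_gg$ where $\si$ and the $\si_g$ are sums of squares in $\R[X_{I_A}]$. We always assume that each $M_{\{j\}}$ is \emph{archimedean}, i.e., contains $R^2-\sum_{i\in I_j}X_i^2$ for some $R$. In particular, $S$ is compact. The cones
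$$M^{(t)}:=\sum_{|A|\le t}M_A\qquad(t\ge1)$$
collect the certificates with at most $t$ blocks per term. They increase from the sparse cone $M^{(1)}$ to the dense cone $M^{(r)}$. The basic result about them comes from \cite{las,km}.

\begin{theorem}[Lasserre, Kojima, Muramatsu]\label{lkm}
If $f$ is sparse and $f>0$ on $S$, then $f\in M^{(1)}$.
\end{theorem}

Grimm, Netzer and Schweighofer \cite{gns} found an elementary proof in two steps. They subtract multiples of the constraints until $f$ is positive on a cube, and they split a sparse polynomial that is positive on a cube into positive polynomials in the single blocks.

To certify the exact minimum of a polynomial, one has to allow zeros. In the dense case, nondegenerate zeros do no harm. We need only the following instance of this fact \cite{sch,mar}.

\begin{theorem}[Scheiderer, Marshall]\label{ball}
Let the polynomial $h$ be nonnegative on the closed ball of radius $R$ about the origin. Suppose that its zeros in the ball are interior points with positive definite Hessian. Then $h=\si+\tau(R^2-\sum_iX_i^2)$ with sums of squares $\si$ and $\tau$.
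\end{theorem}

Marshall \cite{mar} and Nie \cite{nie} also treat zeros on the boundary of $S$, under the usual optimality conditions. The sparse case is less well understood. A sparse sum of squares need not be a sum of squares in the single blocks \cite{nd,mml}. Nie, Qu, Tang and Zhang \cite{nqtz} relate exactness of the sparse relaxations to the existence of a splitting into nonnegative block polynomials. They establish such a splitting for convex problems under a first order condition, and they give an example without one. Fantuzzi and Fuentes \cite{ff} detect exactness by rank conditions. For $f\ge\ep$ on a cube and blocks of size at most $w$, Korda, Magron and R\'ios-Zertuche \cite{kmr} obtain sparse certificates of degree $O(\ep^{-(w+3)/2})$, allowing products of the constraints. We know of no earlier result that says by how much the blocks must be enlarged when $f$ has nondegenerate zeros.

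In this note, we answer that question exactly, in terms of the number of zeros. Write $H_zf$ for the quadratic form $v\mapsto\frac12v^T\nabla^2f(z)v$. We call a zero $z\in S$ of $f$ \emph{nondegenerate} if there are multipliers $\la_g\ge0$ with $\la_gg(z)=0$ such that $L:=f-\sum_{g\in G}\la_gg$ satisfies $\nabla L(z)=0$ and $H_zL$ is positive definite on
$$\{v\in\R^n\mid\nabla g(z)\cdot v=0\text{ whenever }\la_g>0\}.$$
This is the strong second order sufficient condition, and it follows from the hypotheses of \cite{nie}. We call $z$ \emph{regular} if all multipliers can be taken to be zero, i.e., if $\nabla f(z)=0$ and $H_zf$ is positive definite.

Our main example, Theorem \ref{example}, shows that regular zeros can destroy sparsity completely. It is a sum of squares of degree six with blocks of size three. Yet every decomposition into polynomials that are nonnegative on a cube around its zeros has a summand involving \emph{all} variables. If such summands are forbidden, then $f+\ep$ needs degree of order $\ep^{-1/2}$. For comparison, the worst case order announced in \cite{opt} for dense certificates on a cube is $\ep^{-1/4}$.

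In the other direction, let $f\ge0$ on $S$ be sparse with $N\ge2$ zeros in $S$. Theorem \ref{main} gives $f\in M^{(t)}$ for $t=\lfloor\log_2N\rfloor$ if all zeros are regular, and for $t=\lfloor\log_2N\rfloor+1$ if all are nondegenerate. The examples show that neither formula can be improved. Theorem \ref{main} contains no degree bounds, and we say nothing about degenerate zeros.

\section{The Examples}

We write $x_I$ and $Z_I$ for the projections to $\R^I$ of a point $x$ and a set $Z$ in $\R^n$. Let $Z$ be finite. A \emph{splitting of the Hessians} of $f$ on $Z$ is a family of quadratic forms $Q_{j,a}$ on $\R^{I_j}$, one for each $j$ and each $a\in Z_{I_j}$, such that
$$H_zf=\sum_{j=1}^rQ_{j,z_{I_j}}\qquad\text{for all }z\in Z.$$
It is \emph{(semi)definite} if all $Q_{j,a}$ are positive (semi)definite. Points with the same projection to a block must use the same form there, and this is the source of the obstruction. The first lemma converts the obstruction into a degree bound. The use of Markov's inequality for such purposes goes back to Stengle \cite{ste}.

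\begin{lemma}\label{markov}
Let the blocks be arbitrary, without \eqref{rip}. Let $K$ be a compact interval, let $f\ge0$ on $K^n$, and let $Z$ be a finite set of zeros of $f$ in the interior of $K^n$ on which the Hessians have no semidefinite splitting. Then there is $c>0$ such that, whenever $\ep>0$ and
$$f+\ep=h_1+\dots+h_r,\qquad h_j\in\R[X_{I_j}],\quad h_j\ge0\text{ on }K^{I_j},\quad\deg h_j\le d,$$
we have $d\ge c\,\ep^{-1/2}$. For $\ep=0$ there is no such decomposition.
\end{lemma}

\begin{proof}
Since $f$ is not constant, $d\ge1$. Choose $\rho,C>0$ such that $z+sv\in K^n$ and $f(z+sv)\le Cs^2$ for all $z\in Z$, $|v|=\rho$ and $|s|\le1$. Consider a decomposition with $\ep>0$ and $\eta:=\ep d^2\le1$, and fix $j$, $z$ and $v$. The even part of $s\mapsto h_j(z+sv)$ has the form $h_j(z)+s^2P(s^2)$ with $\deg P\le d/2$ and $P(0)=H_zh_j(v)$. From $0\le h_j\le f+\ep$ we get
$$-\ep/\tau\le P(\tau)\le C+\ep/\tau\qquad(0<\tau\le1).$$
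Let $B$ be the maximum of $|P|$ on $[0,1]$. Markov's inequality gives $|P'|\le d^2B/2$ on this interval. As $|P|\le C+1$ on $[d^{-2},1]$, it follows that $B\le C+1+B/2$. Hence $|P'|\le d^2(C+1)$, and the choice $\tau:=\sqrt\eta/d^2$ yields
$$H_zh_j(v)=P(0)\ge-\ep/\tau-\tau d^2(C+1)=-(C+2)\sqrt\eta.$$
The forms $H_zh_j$ depend only on $z_{I_j}$ and add up to $H_zf$. So if $\eta$ tended to $0$ along a sequence of decompositions, these forms would be bounded, and a subsequence would converge to a semidefinite splitting. Thus $\ep d^2$ is bounded away from $0$. Finally, a decomposition for $\ep=0$ would give one of the same degree for every $\ep>0$.
\end{proof}

Now let $r\ge2$ and $n:=r+2$. We name the variables $X_1,\dots,X_r,Y_1,Y_2$ and take the blocks $\{X_k,Y_1,Y_2\}$, $k=1,\dots,r$. They satisfy \eqref{rip}. For $k\ne l$ in $\{1,\dots,r\}$, put
$$U:=Y_1+Y_2,\quad V:=Y_1-Y_2,\quad b_k:=X_k^2-X_k,\quad\al_{kl}:=\frac{l\,(U+kV)}{l-k},$$
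and
\begin{align*}
P_{kl}:={}&(X_k\al_{kl}-X_l\al_{lk})^2+(b_k+X_l\al_{kl}^2)^2\\
&+2X_k^2(1-X_l)^2\al_{kl}^2+(X_k^2-b_l)^2\al_{kl}^2.
\end{align*}
Summing over ordered pairs, we define a sum of squares of degree six,
$$f:=\frac16V^2+\Big(1-\sum_{k=1}^rX_k\Big)^2U^2+\sum_{k\ne l}P_{kl}.$$

\begin{theorem}\label{example}
The polynomial $f$ is sparse. Its real zeros are the $2^r$ points of $\{0,1\}^r\times\{(0,0)\}$, and its Hessian is positive definite at each of them. Consider decompositions
$$f+\ep=h_1+\dots+h_n$$
in which the polynomial $h_i$ is nonnegative on $[-2,2]^n$ and does not involve the $i$-th variable. For $\ep=0$ there is none. For $0<\ep\le1$, the least possible value of $\max_i\deg h_i$ lies between $c\,\ep^{-1/2}$ and $C\ep^{-1/2}$, where $c,C>0$ depend only on $n$.
\end{theorem}

\begin{proof}
Observe that $\al_{kl}+\al_{lk}=U$. The terms of $P_{kl}$ that contain both $X_k$ and $X_l$ add up to
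$$-2X_kX_l\al_{kl}\al_{lk}+\big(2b_kX_l+2X_k^2(X_l^2-2X_l)-2X_k^2b_l\big)\al_{kl}^2=-2X_kX_l\al_{kl}U.$$
Together with those of $P_{lk}$ they give $-2X_kX_lU^2$, which cancels the corresponding term of $(1-\sum_kX_k)^2U^2$. So $f$ is sparse.

At a real zero of $f$, we have $V=0$. Suppose $U\ne0$ there. Then all $\al_{kl}$ are nonzero, and $\sum_kX_k=1$ provides a $k$ with $X_k\ne0$. For $l\ne k$, the third term of $P_{kl}$ forces $X_l=1$, and then the fourth forces $X_k=0$, which is absurd. Hence $U=0$, and the second term gives $b_k=0$ for all $k$. Conversely, $(s,0,0)$ is a zero for every $s\in\{0,1\}^r$. The quadratic part of $f$ at this point is $(r-1)\sum_kX_k^2+F_s$, where
\begin{align*}
F_s={}&\frac16V^2+\Big(1-\sum_ks_k\Big)^2U^2\\
&+\sum_{k\ne l}\big((s_k\al_{kl}-s_l\al_{lk})^2+2s_k(1-s_l)\al_{kl}^2+s_k\al_{kl}^2\big).
\end{align*}
This form dominates $V^2/6+U^2$ or some $V^2/6+\al_{kl}^2$, so it is positive definite. In the coordinates $(U,V)$, and with $e_k$ the $k$-th unit vector, we have
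$$F_0=U^2+\tfrac16V^2\qquad\text{and}\qquad F_{e_k}(-k,1)=\tfrac16.$$

Assume that the Hessians at the zeros have a semidefinite splitting for the $n$ blocks that omit one variable each. Restricting the forms at the origin to the $Y$-plane gives
$$F_0=E+E_1+\dots+E_r$$
with positive semidefinite summands. Here $E_k$ comes from the block without $X_k$, and $E=\beta_1Y_1^2+\beta_2Y_2^2$ comes from the two remaining blocks. In the coordinates $(U,V)$, we have $E(1,0)=E(0,1)$. The origin and $(e_k,0,0)$ have the same projection to the block without $X_k$, so $E_k\le F_{e_k}$. Since $(k,0)=(0,1)-(-k,1)$, the parallelogram law gives
$$k^2E_k(1,0)\le2E_k(0,1)+2E_k(-k,1)\le2E_k(0,1)+\tfrac13.$$
Therefore
$$1=F_0(1,0)\le2F_0(0,1)+\frac13\sum_{k=1}^r\frac1{k^2}<\frac13+\frac23,$$
a contradiction. Lemma \ref{markov} now settles the case $\ep=0$ and the lower bound.

The upper bound is already achieved with the original blocks. Let $K:=[-2,2]$, write $f=\sum_kf_k(X_k,Y_1,Y_2)$ and put $\ph_k(y):=\min_{x\in K}f_k(x,y)$. Then $\sum_k\ph_k\ge0$ on $K^2$. The Jackson kernel (see \cite[Section 2]{kmr}) defines positive linear operators $B_d$ from the continuous functions on $K^2$ to the polynomials of degree at most $2d$, with $B_dp-p=O(d^{-2})$ uniformly on $K^2$ for each fixed polynomial $p$. For $p_k:=B_d\ph_k$, positivity gives $\sum_kp_k\ge0$ on $K^2$ and $p_k\le f_k+C'd^{-2}$ on $K^3$, with $C'$ independent of $d$. So all $r+1$ summands in
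$$f+rC'd^{-2}=\sum_{k=1}^r(f_k-p_k+C'd^{-2})+\Big(\sum_{k=1}^rp_k\Big)$$
are nonnegative on $K^n$. Take $d:=\lceil(rC'/\ep)^{1/2}\rceil$.
\end{proof}

Give each block the constraints $4-T^2$, where $T$ runs through its three variables. Then $S=[-2,2]^n$, and the theorem shows that $f\notin M^{(r-1)}$, although $f$ has only $2^r$ zeros and all are regular. With active constraints, half as many zeros are enough, and the blocks need only overlap in single variables.

\begin{theorem}\label{boundary}
For each $t\ge1$, there are $t+1$ blocks with \eqref{rip}, any two sharing at most one variable, constraints with archimedean block modules, and a sparse $f\ge0$ on $S$, such that $f$ has exactly $2^t$ zeros in $S$, all nondegenerate, and $f\notin M^{(t)}$. At every zero, the active constraints have linearly independent gradients and positive multipliers.
\end{theorem}

\begin{proof}
Take the blocks $\{W,Y_0\}$ and $\{Y_{k-1},X_k,Y_k\}$, $k=1,\dots,t$. With $\gamma(X):=1+t(1-X)^2$, give them the constraints
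$$g_0:=Y_0-W^2\qquad\text{and}\qquad g_k:=Y_k-\gamma(X_k)Y_{k-1},$$
respectively. Add to each block the constraint defining the ball of radius $2$. Let $f:=Y_t+\sum_k(X_k^2-X_k)^2$. On $S$ we have $Y_t\ge\dots\ge Y_0\ge W^2$. So $f\ge0$ on $S$, and its zeros are the points $z_s$ given by $W=0$, $Y=0$ and $X=s\in\{0,1\}^t$.

At $z_s$, the active constraints are $g_0,\dots,g_t$, and their gradients are linearly independent. The equation $\nabla f=\sum_k\la_k\nabla g_k$ has the unique solution $\la_k(s)=\prod_{l>k}\gamma(s_l)>0$. The common kernel of the active gradients is the subspace $Y=0$. There $f-\sum_k\la_kg_k$ equals $\la_0W^2+\sum_k(X_k^2-X_k)^2$, so $z_s$ is nondegenerate.

Suppose $f\in M^{(t)}$. A set of at most $t$ blocks that contains $\{W,Y_0\}$ misses some $X_k$. Hence the total multiplier of $g_0$ is $\tau_1+\dots+\tau_t$, where $\tau_k$ is a sum of squares not involving $X_k$. The free sum of squares and the multipliers of the balls vanish at $z_s$ together with their gradients. Differentiating the certificate therefore gives $\sum_k\tau_k(z_s)=\la_0(s)$. This leads to the contradiction
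$$(t+1)^t=\sum_{k=1}^t\tau_k(z_0)=\sum_{k=1}^t\tau_k(z_{e_k})\le\sum_{k=1}^t\la_0(e_k)=t(t+1)^{t-1}.\qedhere$$
\end{proof}

\section{The Theorem}

We now show that no examples with fewer zeros exist. Joining each $j\ge2$ to $\pi(j)$ makes $\{1,\dots,r\}$ into a tree with root $1$. By \eqref{rip}, the blocks that contain a given variable form a subtree. Consequently, \eqref{rip} is preserved if we renumber the blocks by increasing distance from any chosen one.

Put $J_1:=\emptyset$, and let $D_j$ be the union of $I_j$ and the blocks descending from it. All other blocks meet $D_j$ only inside $J_j$. For $x,x'\in\R^n$ with $x_{J_j}=x'_{J_j}$, let $x*_jx'$ be the point that equals $x'$ on $D_j$ and $x$ elsewhere. It agrees with $x'$ on $I_j$ and its descendants, and with $x$ on all other blocks. We say that $Z\subseteq\R^n$ is \emph{closed under gluing} if it contains every $x$ with $x_{I_j}\in Z_{I_j}$ for all $j$. Such a set is stable under the operations $*_j$.

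\begin{lemma}\label{glue}
\begin{enumerate}[(a)]
\item If $f$ is sparse and $f\ge0$ on $S$, then its zero set in $S$ is closed under gluing.
\item If $Z$ is closed under gluing and $2\le|Z|<\infty$, then there is a $j$ such that every fibre of $Z\to Z_{I_j}$ has at most $|Z|/2$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If two zeros $z,z'$ agree on $J_j$, then $z*_jz'$ and $z'*_jz$ lie in $S$. The values of $f$ at these points add up to $f(z)+f(z')=0$, so both are zeros. Now let $x$ agree with some zero on each block. If the zero $z$ agrees with $x$ on $I_1,\dots,I_{j-1}$ and the zero $z'$ does so on $I_j$, then $z*_jz'$ does so on $I_1,\dots,I_j$. By induction, $x$ is a zero.

(b) Otherwise every $j$ has a value $a_j\in Z_{I_j}$ whose fibre contains more than half of $Z$. Any two of these fibres meet. So the $a_j$ are the projections of one point $x$, and $x\in Z$. Let $j$ be the largest index for which some $z\in Z$ agrees with $x$ on $J_j$ but not on $I_j$. Such indices exist: take any $z\ne x$ and the first block on which it differs from $x$. By maximality, every point $w$ in the fibre of $a_j$ agrees with $x$ on all of $D_j$. Hence $w\mapsto w*_jz$ maps this fibre injectively into its complement in $Z$, a contradiction.
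\end{proof}

For a single point, the next lemma is the familiar decomposition of a positive definite matrix with chordal pattern, compare \cite{ahmr}. For several points, we need a least element among certain quadratic forms. In dimension two and higher, incomparable forms do not even have an infimum \cite{kad}, and Theorem \ref{example} rests on this defect.

\begin{lemma}\label{hessian}
Let $Z$ be finite and closed under gluing, and let $f$ be sparse with $H_zf$ positive definite for all $z\in Z$. Suppose that $|Z|\le3$, or that any two blocks share at most one variable. Then the Hessians of $f$ on $Z$ have a definite splitting.
\end{lemma}

\begin{proof}
If $|Z|\le3$, then $Z$ projects injectively to some block by Lemma \ref{glue}(b). We renumber so that this block is $I_1$. If $z,z'\in Z$ agree on $J_j$ with $j\ge2$, then $z*_jz'=z$ by injectivity, so they agree on $I_j$. Thus in both cases, for each $j\ge2$,
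\begin{equation}\label{rigid}
|J_j|\le1\qquad\text{or}\qquad Z_{I_j}\to Z_{J_j}\text{ is injective}.
\end{equation}
Since $f$ is sparse, its Hessians have some splitting $(P_{j,a})$. We show by induction on $r$ that, under \eqref{rigid}, any forms $P_{j,a}$ with positive definite sums $\sum_jP_{j,z_{I_j}}$ ($z\in Z$) can be replaced by positive definite forms with the same sums. The case $r=1$ is trivial.

Let $r\ge2$, $J:=J_r$ and $I:=I_1\cup\dots\cup I_{r-1}$. Each $P_{r,a}$ is positive definite on $\R^{I_r\setminus J}$. Minimizing it over these variables gives a quadratic form in $v\in\R^J$. For $y\in Z_J$, let $P_y$ be the least of the forms obtained from the points $a\in Z_{I_r}$ above $y$. It exists by \eqref{rigid}. For every $\eta>0$, the forms
$$Q_{r,a}:=P_{r,a}-P_{a_J}+\eta|v|^2$$
are positive definite. Given $z\in Z$, gluing provides $z'\in Z$ with $z'_I=z_I$ such that $z'_{I_r}$ yields the least form $P_{z_J}$. Hence $\sum_{j<r}P_{j,z_{I_j}}+P_{z_J}$ arises by partial minimization from the sum belonging to $z'$, and so it is positive definite on $\R^I$. For small $\eta$, this remains true after subtracting $\eta|v|^2$. Now add $P_{a_J}-\eta|v|^2$ to each $P_{\pi(r),a}$ and apply the induction hypothesis to $Z_I$, which is again closed under gluing.
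\end{proof}

The following two lemmas extend Lemma 3 and Theorem 4 of \cite{gns} to polynomials with zeros, and their proofs build on the arguments given there. Let $K:=[-R,R]$ with $R>0$.

\begin{lemma}\label{box}
Let $f$ be sparse and nonnegative on $K^n$. Suppose that its zero set $Z$ in $K^n$ is finite and lies in the interior, and that the Hessians on $Z$ have a definite splitting $(Q_{j,a})$. Then $f=h_1+\dots+h_r$, where $h_j\in\R[X_{I_j}]$ is nonnegative on $K^{I_j}$, has the zero set $Z_{I_j}$ there, and satisfies $H_ah_j=Q_{j,a}$ for $a\in Z_{I_j}$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Let $I$ and $J$ be as in the previous proof, and write points as $(x,y,w)\in K^{I\setminus J}\times K^J\times K^{I_r\setminus J}$. Let $f=\tilde f+f_r$, where $\tilde f$ is sparse for $I_1,\dots,I_{r-1}$ and $f_r\in\R[X_{I_r}]$.

Denote by $T_z$ the Taylor polynomial of order two at $z=(x,y,w)\in Z$. Since $f$ and $\nabla f$ vanish at $z$,
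$$T_zf_r-Q_{r,z_{I_r}}(X-z)=\sum_{j<r}Q_{j,z_{I_j}}(X-z)-T_z\tilde f.$$
The left side lies in $\R[X_{I_r}]$ and is determined by $(y,w)$. The right side lies in $\R[X_I]$ and is determined by $(x,y)$. As $Z$ is closed under gluing, both equal a polynomial in $\R[X_J]$ that is determined by $y$. Choose $p\in\R[X_J]$ having these Taylor polynomials at the points $y\in Z_J$, and replace $f_r$ and $\tilde f$ by $f_r-p$ and $\tilde f+p$. By \eqref{rip}, $\tilde f$ stays sparse. Now $f_r$ and $\tilde f$ vanish with their gradients on $Z_{I_r}$ and $Z_I$, respectively. Their quadratic parts there are the positive definite forms $Q_{r,z_{I_r}}$ and $\sum_{j<r}Q_{j,z_{I_j}}$.

The functions $\ph(y):=\min_x\tilde f(x,y)$ and $\psi(y):=\min_wf_r(y,w)$ are continuous on $K^J$, and $\ph+\psi>0$ outside $Z_J$. Let $(x_0,y_0,w_0)\in Z$. Then $\tilde f(x,y_0)=f(x,y_0,w_0)\ge0$, with equality exactly for $(x,y_0)\in Z_I$. Positive definiteness at these finitely many points and compactness give $\ph(y)\ge c|y-y_0|^2$ near $y_0$, for some $c>0$. The same reasoning applies to $f_r$ and $\psi$.

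Put $\om(y):=\prod_{y_0\in Z_J}|y-y_0|^4$. Then $\ph/\om$ and $\psi/\om$, with the value $+\infty$ on $Z_J$, are continuous maps $K^J\to(-\infty,+\infty]$. Choose $C>0$ such that both are at least $-C$. The real functions $\Phi:=\min\{\ph/\om,2C\}$ and $\Psi:=\min\{\psi/\om,2C\}$ are continuous, and $\Phi+\Psi>0$. Approximating $(\Phi-\Psi)/2$, we find $u\in\R[X_J]$ with $-\Psi<u<\Phi$ on $K^J$.

The polynomials $h_r:=f_r+\om u$ and $\tilde f-\om u$ are positive on their cubes wherever $y\notin Z_J$. Above $Z_J$, they agree with $f_r$ and $\tilde f$ up to second order. So $h_r$ is as required, and the induction hypothesis applies to $\tilde f-\om u$, whose zero set is $Z_I$.
\end{proof}

\begin{lemma}\label{mult}
Let $S$ lie in the interior of $K^n$; the block modules need not be archimedean here. Let $f\ge0$ on $S$ have a finite zero set $Z$ in $S$. Suppose that each $z\in Z$ is nondegenerate with multipliers $\la_g(z)$, and that $\la_g(z)$ depends only on $z_{I_j}$ for $g\in G_j$. Then there are sums of squares $\si_g$ in $\R[X_{I_j}]$, for $g\in G_j$, such that
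$$h:=f-\sum_{g\in G}\si_gg$$
is nonnegative on $K^n$, has the zero set $Z$ there, and has positive definite Hessians on $Z$. Moreover, $H_zh=H_zf$ whenever all $\la_g(z)$ are zero.
\end{lemma}

\begin{proof}
For $g\in G_j$, choose $p_g\in\R[X_{I_j}]$ with $p_g(z)^4=\la_g(z)$ for $z\in Z$, and put
$$s_g:=p_g^4+\prod_{a\in Z_{I_j}}|X_{I_j}-a|^4.$$
Choose $\theta>0$ with $\theta g\le1$ on $K^n$ for all $g$. The polynomials
$$f_k:=f-\sum_{g\in G}s_g(1-\theta g)^{2k}g$$
form a nondecreasing sequence on $K^n$. For $x\in S\setminus Z$, we have $f_k(x)\to f(x)>0$. For $x\in K^n\setminus S$, some $g\in G_j$ is negative at $x$. Then $x_{I_j}\notin Z_{I_j}$, so $s_g(x)>0$ and $f_k(x)\to\infty$.

At $z\in Z$, the terms with $\la_g(z)=0$ vanish to order four. For the other terms, $g(z)=0$. Let $L:=f-\sum_g\la_g(z)g$. Then $f_k(z)=0$, $\nabla f_k(z)=\nabla L(z)=0$ and
\begin{align*}
H_zf_k(v)={}&H_zL(v)-\sum_{\la_g(z)>0}(\nabla s_g(z)\cdot v)(\nabla g(z)\cdot v)\\
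&+2k\theta\sum_{\la_g(z)>0}\la_g(z)(\nabla g(z)\cdot v)^2.
\end{align*}
The first line is positive definite on the subspace where the second vanishes. So for large $k$ the form $H_zf_k$ is positive definite, and $f_k>0$ on a punctured neighbourhood of $z$. By monotonicity and compactness, $h:=f_k$ works for all large $k$.
\end{proof}

It remains to cut $f$ into pieces, each of which has to deal with only a few of the zeros.

\begin{theorem}\label{main}
Assume \eqref{rip} and let the block modules be archimedean. Let $f$ be sparse and nonnegative on $S$, with zero set $Z$ in $S$, and let $t\ge1$.
\begin{enumerate}[(a)]
\item If all zeros are regular and $|Z|<2^{t+1}$, then $f\in M^{(t)}$.
\item If all zeros are nondegenerate and $|Z|<2^t$, then $f\in M^{(t)}$.
\item If all zeros are regular and any two blocks share at most one variable, then $f\in M^{(1)}$.
\end{enumerate}
\end{theorem}

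\begin{proof}
By Theorem \ref{lkm}, we may assume $Z\ne\emptyset$. At a nondegenerate zero $z$, the polynomial $f-\sum_g\la_g(g-\Lambda g^2)$ vanishes with its gradient and has a positive definite Hessian for large $\Lambda$. It is at most $f$ on $S$ near $z$. Hence $Z$ is finite, and for some $c>0$,
\begin{equation}\label{growth}
f(x)\ge c\operatorname{dist}(x,Z)^2\qquad(x\in S).
\end{equation}
Fix $R$ so large that $S$ lies in the open ball of radius $R$ and $R^2-\sum_{i\in I_A}X_i^2\in M_A$ for all $A$. Part (c) follows by applying Lemma \ref{mult} with zero multipliers, then Lemmas \ref{hessian} and \ref{box}, and then Theorem \ref{ball} in each block.

Put $m:=3$ in case (a) and $m:=1$ in case (b), so that $|Z|<(m+1)2^{t-1}$. In case (a), we take all multipliers to be zero. We first construct sets $A_\nu$ with $|A_\nu|\le t-1$ and polynomials $\chi_\nu\in\R[X_{I_{A_\nu}}]$, $\nu=1,\dots,\ell$, with these properties:
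\begin{itemize}
\item $\chi_\nu\ge0$ on $K^n$ and $\chi_1+\dots+\chi_\ell=1$;
\item on $Z$, the polynomial $\chi_\nu$ is the indicator function of a fibre $Z^\nu$ of the projection $Z\to Z_{I_{A_\nu}}$, and $|Z^\nu|\le m$.
\end{itemize}
Start with the polynomial $1$, the empty set and the fibre $Z$. Suppose some $Z^\nu$ still has more than $m$ elements. It is closed under gluing, so we can choose $j$ for it as in Lemma \ref{glue}(b). Let $a_1,\dots,a_s$ be the points of $Z^\nu_{I_j}$. Choose $p_i\in\R[X_{I_j}]$ with $p_i(a_i)=1$, $\nabla p_i(a_i)=0$ and $p_i(a_{i'})=0$ for $i'\ne i$. On $K^{I_j}$ we have $p_i^2\le1+C|X_{I_j}-a_i|^2$ for some $C$. So for small $\theta>0$ and an integer $k\ge C/\theta$, the polynomial
$$u_i:=p_i^2\,(1-\theta|X_{I_j}-a_i|^2)^k$$
takes values in $[0,1]$ there. Replace $\chi_\nu$ by its products with
$$u_i\prod_{i'<i}(1-u_{i'})\quad(i<s)\qquad\text{and}\qquad\prod_{i'<s}(1-u_{i'}),$$
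and attach the set $A_\nu\cup\{j\}$ to each of them. Every such step at least halves the fibre. After at most $t-1$ rounds, all fibres therefore have at most $m$ elements. Since $0\le\chi_\nu\le1$ on $K^n$, we also have $\nabla\chi_\nu=0$ on $Z$.

Next, put $q_j:=\prod_{a\in Z_{I_j}}|X_{I_j}-a|^2$ and $q:=q_1+\dots+q_r$. By Lemma \ref{glue}(a), the real zero set of $q$ is $Z$. By \eqref{growth}, we can choose $\eta>0$ so small that the sparse polynomial $f':=f-\ell\eta q$ is nonnegative on $S$, and that the points of $Z$ are nondegenerate zeros of $f'$ with the same multipliers. Then
$$f=F_1+\dots+F_\ell,\qquad F_\nu:=\chi_\nu f'+\eta q.$$

Fix $\nu$ and write $A:=A_\nu$. The polynomial $F_\nu$ is sparse for the enlarged blocks $I_j':=I_j\cup I_A$, which satisfy \eqref{rip}. It is nonnegative on $S$ with zero set $Z$. Up to second order, it agrees with $f'+\eta q$ on $Z^\nu$ and with $\eta q$ on $Z\setminus Z^\nu$. So its zeros are nondegenerate, with the multipliers of $f$ on $Z^\nu$ and zero multipliers elsewhere. These multipliers depend only on $z_{I_A}$, because they all vanish in case (a) and $Z^\nu$ is a single point in case (b).

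Apply Lemma \ref{mult} to $F_\nu$ and the blocks $I_j'$. It gives a polynomial $h$, sparse for these blocks, with $F_\nu-h\in\sum_jM_{A\cup\{j\}}$. We claim that the Hessians of $h$ on $Z$ have a definite splitting for the blocks $I'_j$. The sets $Z^\nu$ and $Z\setminus Z^\nu$ have disjoint projections to every $I_j'$, so they can be treated separately. On $Z^\nu$, Lemma \ref{hessian} applies. On $Z\setminus Z^\nu$, we have $H_zh=\eta H_zq$, and $q=q_1'+\dots+q_r'$ with
$$q_j':=\frac1r\sum_{i\in A}q_i\quad(j\in A),\qquad q_j':=q_j+\frac1r\sum_{i\in A}q_i\quad(j\notin A).$$
Each $H_zq_j'$ is positive definite on $\R^{I_j'}$ and depends only on $z_{I_j'}$. This proves the claim.

Lemma \ref{box} now gives $h=h_1+\dots+h_r$ with $h_j\in\R[X_{I_j'}]$, and Theorem \ref{ball} shows that $h_j\in M_{A\cup\{j\}}$. Since $|A\cup\{j\}|\le t$, we obtain $F_\nu\in M^{(t)}$ for every $\nu$.
\end{proof}

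\begin{corollary}
Let $t\ge1$. Consider all systems of blocks with \eqref{rip} and archimedean block modules, and all sparse $f\ge0$ on $S$ with $f\notin M^{(t)}$. The least possible number of zeros of $f$ in $S$ is $2^{t+1}$ if all of them are required to be regular, and $2^t$ if all of them are required to be nondegenerate.
\end{corollary}

\begin{proof}
Theorem \ref{main} excludes smaller numbers. The two values are attained by Theorem \ref{example} with $r=t+1$ and by Theorem \ref{boundary}.
\end{proof}

\end{document}
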